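# Sharp Limits of Discrete Approximation for Differential Inclusions with Finitely Many Velocities in Infinite-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how small a discrete model of a differential inclusion in a Banach space $X$ can be when the velocities are given by finitely many bounded vector fields of uniform Hölder smoothness $s\ge1$, where $s=1$ is the Lipschitz case. If $X$ has Rademacher type $p$, the attainable set is approximated within $\varepsilon$ by $\exp(C\varepsilon^{-1/\alpha})$ points and by a subspace of dimension $\exp(C\varepsilon^{-1/\gamma})$. Here $\alpha=s+1-1/p$, $\gamma=s(s+1-1/q)$, and $q=\max\{p,\min\{s,2\}\}$. In every infinite-dimensional $X$ we construct one two-valued inclusion that satisfies both reverse estimates, with $p$ the supremum of the types of $X$. This gives barriers for the worst-case rate of value convergence. For Lipschitz fields, the first order of Euler's scheme is optimal among approximations with exponentially many endpoints exactly when $X$ has no nontrivial type. In Hilbert space the optimal order is $3/2$.

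**Keywords:** differential inclusions, infinite dimension, discrete approximations, attainable sets, metric entropy, Kolmogorov widths, value convergence.

**Mathematics Subject Classifications (2020):** 49M25, 34A60, 41A46, 46B07.

## 1 Introduction

This paper concerns the limits of discrete approximation for evolution systems in Banach spaces. For compact-valued Lipschitzian inclusions, Mordukhovich [9] proved that every solution is a strong limit of Euler polygons. For relaxation stable Bolza problems in Asplund spaces with the Radon–Nikodým property, he also proved convergence of the discrete optimal values under suitable perturbations of the endpoint constraints. That proof uses compactness of the set of trajectories, and the discrete problems are still posed in the infinite-dimensional state space. Could another discretization of the same size converge faster? How many dimensions are needed if the state space is discretized too?

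For arbitrary compact velocity sets there is no uniform answer, since a constant compact convex set is its own attainable set. We therefore consider velocities given by finitely many vector fields, together with their convex combinations. This covers switched systems and control-affine systems with controls in a polytope.

Euler's scheme has first order in finite dimensions [4, 14], and for the present class it has first order in every Banach space. Counting its polygons bounds the $\varepsilon$-entropy of the attainable set by $C/\varepsilon$. Counting the quantized outputs of a Taylor scheme of order $s$, such as those in [5], gives $C\varepsilon^{-1/s}\log(1/\varepsilon)$. Compactness of attainable sets is a classical obstruction to controllability [1]. Shirikyan [15] and Nersesyan and Nersisyan [10] quantified it through the entropy of the controls, for partial differential equations that our hypotheses do not cover.

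Sharp exponents are known for convex hulls. The closest results are those of Carl, Kyrezi and Pajor [2] and of Siegel and Xu [16], which rest on Maurey's sampling method [11]. In particular, [16] gives the order $s+1/2$ for the convex hull of a curve of smoothness $s$ in a space of type 2. This corresponds to velocities that depend on time only. Concerning approximation by subspaces, Cohen and DeVore [3] showed that holomorphic maps preserve sufficiently fast polynomial decay of Kolmogorov widths, with a loss in the exponent. We know of no earlier sharp estimate of either kind for the state-dependent systems considered here.

For $s\ge1$ and $1\le p\le2$ put
$$\alpha(p)=s+1-\frac1p,\qquad q=\max\{p,\min\{s,2\}\},\qquad \gamma(p)=s\,\alpha(q).\tag{1.1}$$
For finitely many bounded fields of smoothness $s$ we prove the following.

(a) In a space of type $p$, the attainable set has $\varepsilon$-entropy at most $C\varepsilon^{-1/\alpha(p)}$ (Theorem 4.1).

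(b) It lies within $\varepsilon$ of a subspace of dimension at most $\exp(C\varepsilon^{-1/\gamma(p)})$ (Theorem 5.3).

(c) Every infinite-dimensional space carries a two-valued inclusion for which both estimates are reversed for all small $\varepsilon$, with $p$ the supremum of the types of the space (Theorem 6.3).

Both worst-case exponents are thereby determined in every infinite-dimensional Banach space. The first always depends on the type. For $s\ge2$ the second does not: $\gamma=s(s+1/2)$ in $\ell_1$ and $C[0,1]$ just as in Hilbert space. Section 7 gives the consequences for optimal values.

## 2 Differential Inclusions and the Size of Their Attainable Sets

Let $X$ be a real Banach space, and consider
$$\dot x(t)\in\{f_1(x(t)),\dots,f_m(x(t))\}\quad\text{a.e. }t\in[0,1],\qquad x(0)=x_0.\tag{2.1}$$
Solutions are indefinite Bochner integrals, as in [9]. A *control* is a measurable map $u$ from $[0,1]$ to the simplex $\{u_i\ge0,\ \sum u_i=1\}$. By measurable selection, the solutions of the convexified inclusion are those of
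$$\dot x=\sum_iu_i(t)f_i(x),\qquad x(0)=x_0.\tag{2.2}$$
Let $\mathcal A$ be the set of endpoints $x(1)$ of solutions to (2.1). Let $\mathcal R\supset\mathcal A$ be the set of all points on all solutions to (2.2). We prove upper bounds for $\mathcal R$ and lower bounds for $\mathcal A$.

**Definition 2.1 (smoothness).** Let $s\ge1$ and $k=\lceil s\rceil-1$. A map $g$ belongs to $\mathrm{Lip}^s$ if it has bounded Fréchet derivatives of orders $0,\dots,k$ and
$$[g]_s:=\sup_{x\ne y}\frac{\|D^kg(x)-D^kg(y)\|}{\|x-y\|^{s-k}}<\infty .$$
Its norm $\|g\|_s$ is the sum of $[g]_s$ and the suprema of the norms of these derivatives.

The Taylor polynomial $T_yg$ of degree $k$ satisfies
$$\|g(y+v)-T_yg(v)\|\le[g]_s\|v\|^s.\tag{2.3}$$
For maps defined on the whole space, bounding the coefficients of $T_yg$ by its supremum on the unit ball gives
$$\|g\|_s\le C(\sup\|g\|+[g]_s).\tag{2.4}$$
Our standing hypothesis is:

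**(H)** The fields $f_1,\dots,f_m\colon X\to X$ belong to $\mathrm{Lip}^s$.

It implies hypotheses (H1) and (H2) of [9].

**Definition 2.2 (covering number and approximate dimension).** For a set $A$ in a normed space, $\mathcal N(A,\varepsilon)$ is the least number of closed $\varepsilon$-balls covering $A$. Further, $\mathcal D(A,\varepsilon)$ is the least dimension of a linear subspace $V$ such that $\operatorname{dist}(x,V)\le\varepsilon$ for all $x\in A$.

The space $X$ has *type* $p\in[1,2]$ if $\mathbb E\|\sum\epsilon_iv_i\|\le C(\sum\|v_i\|^p)^{1/p}$ for all finite families, where the $\epsilon_i$ are independent random signs. *Cotype* $r\in[2,\infty]$ is defined by the reverse inequality with exponent $r$. Every space has type 1. Let $p_X$ be the supremum of the types and $q_X$ the infimum of the cotypes. Neither index changes on passing to a closed subspace of finite codimension. We use two classical results; see also [8].

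**(F1)** (Dvoretzky; Maurey and Pisier [7].) An infinite-dimensional space $Z$ contains 2-isomorphic copies of $\ell_r^n$ for every $n$ when $r=2$, $r=p_Z$, or $r=q_Z$.

**(F2)** (Pisier [12].) If $p_X>1$, then $q_{X^*}$ is the exponent conjugate to $p_X$.

The letters $C,c$ denote positive constants that may change from line to line. In Sections 3–5 they depend only on $m$, $s$, $p$, the type constant, and the norms $\|f_i\|_s$. In those sections we adjoin the zero field to the $f_i$. This can only enlarge $\mathcal R$, and it makes every point of $\mathcal R$ an endpoint of (2.2).

## 3 One-Step Expansion and Random Rounding

Fix a small step $H=1/N$. For a control $u$ put $w(t)=\int_0^tu$ and $\Phi_u(y)=\xi(1)$, where
$$\dot\xi=H\sum_iu_if_i(\xi),\qquad\xi(0)=y.$$
The map $\Phi_u-\mathrm{id}$ is $CH$-Lipschitz. For a word $\mathbf i=(i_1,\dots,i_l)$ and a tuple $G=(G_1,\dots,G_m)$ of maps $[0,2]^m\to X$, write
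$$S_{\mathbf i}(u)=\int_{0<t_1<\dots<t_l<1}u_{i_1}(t_1)\cdots u_{i_l}(t_l)\,dt\in[0,1],\qquad I(G,u)=\int_0^1\sum_iu_i(t)G_i(w(t))\,dt .$$

**Lemma 3.1 (one-step expansion).** For every $y\in X$ there are vectors $c_{\mathbf i}$ and a tuple $G^y$, independent of $u$, with $\|c_{\mathbf i}\|\le C$ and $\|G_i^y\|_s\le C$, such that
$$\Phi_u(y)=y+\sum_{1\le|\mathbf i|\le k+2}S_{\mathbf i}(u)c_{\mathbf i}+H^{s+1}I(G^y,u)+O(H^{s+2})$$
uniformly in $y$ and $u$.

**Proof.** Put $P_i(x)=T_yf_i(x-y)$ and $g_i=f_i-P_i$. On a ball of radius $CH$ about $y$, the map $g_i$ is bounded by $CH^s$ and is $CH^{s-1}$-Lipschitz. Let $\dot\eta=H\sum u_iP_i(\eta)$ with $\eta(0)=y$. For small $H$, both $\xi$ and $\eta$ stay in such a ball, and
$$\xi(t)-\eta(t)=H\int_0^t\sum_iu_i\,(P_i(\xi)-P_i(\eta))+H\int_0^t\sum_iu_i\,g_i(\xi).$$
Gronwall's inequality gives $\|\xi-\eta\|_\infty\le CH^{s+1}$, so the first term on the right is $O(H^{s+2})$. Moreover, $\xi(t)=y+H\sum_lw_l(t)f_l(y)+O(H^2)$. Hence at $t=1$ the second term equals $H^{s+1}I(G^y,u)+O(H^{s+2})$, where
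$$G_i^y(w)=H^{-s}g_i\Big(y+H\sum_lw_lf_l(y)\Big).$$
We have $[G^y_i]_s\le C$, and the Taylor polynomial of $G_i^y$ at $0$ vanishes. Thus $\|G_i^y\|_s\le C$ on $[0,2]^m$.

Finally, all derivatives of the polynomials $P_i$ are bounded near $y$. Iterating the identity $\varphi(\eta(t))=\varphi(y)+H\int_0^t\sum_iu_i\,D\varphi(\eta)P_i(\eta)$, starting with $\varphi=\mathrm{id}$, gives
$$\eta(1)=y+\sum_{1\le|\mathbf i|\le k+2} S_{\mathbf i}(u)c_{\mathbf i}+O(H^{k+3}).$$
Since $k+3\ge s+2$, the lemma follows. $\square$

Given a control $u$, let $u^j$ be its restriction to $[(j-1)H,jH]$, rescaled to $[0,1]$. The nodes $x_j=x(jH)$ of (2.2) satisfy $x_j=\Phi_{u^j}(x_{j-1})$.

Divide $[0,1]$ into $\lceil N^{s+2}\rceil$ equal intervals. Put two controls in the same *class* if, for all $j$ and all $|\mathbf i|\le k+2$, their values of $S_{\mathbf i}(u^j)$ lie in the same interval. There are at most $\exp(CN\log N)$ classes. For $u,\bar u$ in one class and every $y\in X$,
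$$\Phi_{u^j}(y)-\Phi_{\bar u^j}(y)=H^{s+1}\big(I(G^y,u^j)-I(G^y,\bar u^j)\big)+O(H^{s+2}).\tag{3.1}$$

Give $X^N$ the maximum norm. A *step* is a vector $[v]_j=(0,\dots,0,v,\dots,v)$ whose first $v$ is in position $j$. Given tuples $G^1,\dots,G^N$ with $\|G_i^j\|_s\le C$, put
$$\Lambda=\Big\{H^{s+1}\sum_{j=1}^N[I(G^j,u^j)]_j:\ u^1,\dots,u^N\text{ controls}\Big\}.\tag{3.2}$$
The next lemma is a multiscale version of Maurey's method, in the spirit of [2, 16]. It uses no geometric property of $X$.

**Lemma 3.2 (random rounding).** For every $n=N2^J$ with integer $J\ge0$ there is a set $P\subset X^N$ with $\log|P|\le Cn$ and the following property. For each $z\in\Lambda$ there is a $P$-valued random vector
$$Z=z^0+A_1+\dots+A_{n'},\qquad n'\le Cn,\qquad\|z-\mathbb EZ\|\le Cn^{-s-1},$$
where $z^0$ is deterministic and the $A_i$ are independent, finitely valued random steps of norm at most $Cn^{-s-1}$.

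**Proof.** We first round a vector $c\in\mathbb R^M$ with $\|c\|_1\le C_0$, where $C_0$ is an integer. For an integer $\kappa\ge1$ write $\kappa c=a+b$, where $a\in\mathbb Z^M$ is obtained by rounding toward zero. Then $\|b\|_1\le\ell:=\min\{M,C_0\kappa\}$.

Take $\ell$ independent random vectors, each equal to $\operatorname{sign}b_i$ times the $i$th unit vector with probability $|b_i|/\ell$, and to zero otherwise. Adding them to $a$ gives an integer vector with mean $\kappa c$ and $\ell_1$-norm at most $2C_0\kappa$. The number of integer vectors with this norm bound is at most
$$\binom{2M+2C_0\kappa}{2M}.\tag{3.3}$$

Next partition $\mathbb R^m$ into half-open dyadic cubes $Q$ of side $2^{-l}$, with lower corners $w_Q$. Approximate $G_i^j$ on each cube by its Taylor polynomial at $w_Q$. The error is at most $C2^{-ls}$. Take the approximation of level $-1$ to be zero. On $Q$, the difference between levels $l$ and $l-1$ is a polynomial of size $O(2^{-ls})$, so it has the form
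$$2^{-ls}\sum_{|\nu|\le k}\big(2^l(w-w_Q)\big)^\nu v_{j,i,Q,\nu},\qquad\|v_{j,i,Q,\nu}\|\le C.$$
With $w^j(t)=\int_0^tu^j$ we obtain $z=\sum_{l\ge0}z^{(l)}$, where
$$z^{(l)}=(H2^{-l})^s\sum_{j,i,Q,\nu} c_{j,i,Q,\nu}[v_{j,i,Q,\nu}]_j,\qquad c_{j,i,Q,\nu}=H\int_{\{w^j\in Q\}}u_i^j\big(2^l(w^j-w_Q)\big)^\nu dt.$$
At each level $\sum|c_{j,i,Q,\nu}|\le C_0$, where $C_0$ is the number of multi-indices $\nu$. Discarding the levels $l>J+\log_2n$ changes $z$ by at most $Cn^{-2s}\le Cn^{-s-1}$.

The integer vector $\lfloor2^Jw^j(t)\rfloor$ is nondecreasing in every coordinate, and its coordinate sum is at most $2^J$. It therefore stays on a monotone lattice path with $2^J$ unit steps starting at $0$. Fix such a path for every $j$. There are $m^n$ choices in all. Only cubes meeting the level-$J$ cubes of these paths contribute. With $d=|l-J|$, we may consequently index the coefficients of level $l$ by a fixed set of size $M_l$, and we choose $\kappa_l$ as follows:
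$$\begin{aligned}M_l&=Cn2^{-d},&\kappa_l&=\lceil n2^{sd}\rceil&&(l\le J),\\ M_l&=Cn2^{md},&\kappa_l&=\lceil n2^{-d}\rceil&&(J<l\le J+\log_2n).\end{aligned}$$

Round the levels independently. Level $l$ produces at most $Cn2^{-d}$ random steps. Each has norm at most $C(H2^{-l})^s/\kappa_l\le Cn^{-s-1}$, where $s\ge1$ is used for $l>J$. The logarithm of (3.3) is at most $Cn2^{-d}(1+d)$. Summing over the levels and adding $n\log m$ for the paths proves the lemma. $\square$

## 4 Approximation by Finite Sets

The set of whole trajectories can have entropy of order $1/\varepsilon$, however smooth the fields are. To get below this, we approximate only the nodes of a coarse grid and improve them by successive approximations.

**Theorem 4.1 (entropy of attainable sets).** If (H) holds and $X$ has type $p$, then
$$\log\mathcal N(\mathcal R,\varepsilon)\le C\varepsilon^{-1/\alpha(p)}\qquad(0<\varepsilon<1/2).$$

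**Proof.** Write $\alpha=\alpha(p)$. In Lemma 3.2, symmetrization gives $\mathbb E\|Z-\mathbb EZ\|\le2\,\mathbb E\|\sum\epsilon_iA_i\|$. Condition on the steps $A_i=[v_i]_{j_i}$ and order them by $j_i$. Every coordinate of $\sum\epsilon_iA_i$ is then a partial sum of $\sum\epsilon_iv_i$. Lévy's maximal inequality and the type inequality yield
$$\mathbb E\|Z-\mathbb EZ\|\le Cn^{1/p}n^{-s-1}=Cn^{-\alpha}.$$
Thus $P$ is a $Cn^{-\alpha}$-net for $\Lambda$. Choosing $J$ suitably, we get
$$\log\mathcal N(\Lambda,\delta)\le C(N+\delta^{-1/\alpha})\qquad(\delta>0).\tag{4.1}$$

Fix a class of controls. The node sequence $(x_1,\dots,x_N)$ of a control $u$ is a fixed point of
$$\Psi_u(z)=[x_0]_1+\sum_{j=1}^N\big[\Phi_{u^j}(z_{j-1})-z_{j-1}\big]_j,\qquad z_0:=x_0 .$$
In the norm $|z|=\max_je^{-\lambda jH}\|z_j\|$, this map has Lipschitz constant at most $C/\lambda$. Fix $\lambda$ so that the constant is at most $1/4$. For each fixed $z$, formula (3.1) shows that the points $\Psi_u(z)$, with $u$ in the class, lie within $C_1H^{s+1}$ of a translate of the set (3.2) with $G^j=G^{z_{j-1}}$.

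Let $M(\delta)$ be the covering number, in the norm $|\cdot|$, of the node sequences of the class. A sequence within $\delta$ of a center $z$ is within $\delta/4$ of the corresponding $\Psi_u(z)$. Cover the translate just described by balls of radius $\delta/8$. By (4.1),
$$\log M(\delta/2)\le\log M(\delta)+C(N+\delta^{-1/\alpha})\qquad\text{if }\delta\ge8C_1H^{s+1}.$$

Choose $N$ of order $\varepsilon^{-1/(s+1)}$ so that Lemma 3.1 applies and $8C_1H^{s+1}\le e^{-\lambda}\varepsilon$. Since the fields are bounded, $M(C)=1$. Halve $\delta$ repeatedly until it is at most $e^{-\lambda}\varepsilon$, take the last coordinate, and collect all classes. This gives
$$\log\mathcal N(\mathcal R,\varepsilon)\le C\big(N\log(1/\varepsilon)+\varepsilon^{-1/\alpha}\big).$$
The second term dominates because $\alpha<s+1$. $\square$

## 5 Approximation by Finite-Dimensional Subspaces

To approximate by a subspace, we need only recover $f_i(x)$ as a *linear combination* of data at fixed points, and these points need not be close to $x$. The next lemma exploits this. Its proof combines Lindeberg's replacement argument with a Neumann series familiar from bias reduction in statistics; see, e.g., [6]. A dilation keeps the total variation of the correction bounded.

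**Lemma 5.1 (deconvolution in an arbitrary Banach space).** Let $s>1$ and $q=\min\{s,2\}$. Let $\xi_1,\dots,\xi_n$ be independent, finitely valued, mean-zero vectors in $X$ of norm at most $b>0$. Put $S=\sum\xi_i$ and $r=bn^{1/q}$. There is a finitely supported signed measure $\pi$ on the span of their values such that $\int(1+\|v\|/r)^s\,d|\pi|\le C$ and
$$\Big\|g(x)-\int\mathbb E\,g(x+S+v)\,d\pi(v)\Big\|\le Cr^s[g]_s$$
for all $x\in X$ and $g\in\mathrm{Lip}^s$. The constant depends only on $s$.

**Proof.** Let $\mu_i$ be the law of $\xi_i$. We construct signed measures $\rho_i$, supported in the ball of radius $Cr$, such that $\|\rho_i-\delta_0\|\le C/n$ and $\nu_i=\mu_i*\rho_i$ agrees with $\delta_0$ on polynomials of degree at most $k$.

If $s\le2$, then $k=1$ and we take $\rho_i=\delta_0$. If $s>2$, put $\tau_i=\sum_{l=1}^k(\delta_0-\mu_i)^{*l}$. This measure annihilates affine functions, has variation at most $2^{k+1}$, and is supported in the ball of radius $kb$. Also
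$$\mu_i*(\delta_0+\tau_i)=\delta_0-(\delta_0-\mu_i)^{*(k+1)}.$$
The right side agrees with $\delta_0$ on polynomials of degree at most $k$, since convolution with $\delta_0-\mu_i$ lowers the degree.

Solve the Vandermonde system
$$\sum_{l=1}^{k-1}a_l\,l^j=n^{-j/2}\qquad(j=2,\dots,k).$$
Its solution satisfies $|a_l|\le C/n$. Let $\tau_{i,l}$ be the image of $\tau_i$ under $v\mapsto l\sqrt n\,v$, and put $\rho_i=\delta_0+\sum_la_l\tau_{i,l}$. This measure has the same moments of orders $0,\dots,k$ as $\delta_0+\tau_i$, so it has the required properties.

In both cases $b^s\le r^s/n$. Hence $\|\nu_i\|\le1+C/n$ and $\int\|v\|^sd|\nu_i|\le Cr^s/n$. By (2.3),
$$\sup_x\Big\|\int g(x+v)\,d\nu_i(v)-g(x)\Big\|\le C[g]_sr^s/n .$$
Put $\pi=\rho_1*\dots*\rho_n$. Telescoping $\nu_1*\dots*\nu_n-\delta_0$ and using $(1+C/n)^n\le e^C$ proves the error estimate. The moment estimate follows from
$$\int e^{\|v\|/r}d|\pi|\le\prod_i\int e^{\|v\|/r}d|\rho_i|\le(1+C/n)^n.\qquad\square$$

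**Lemma 5.2 (linear recovery on the attainable set).** Assume (H), let $X$ have type $p$, and define $q$ by (1.1). For every small $r>0$ there is a set $P\subset X$ with $\log|P|\le Cr^{-1/\alpha(q)}$ and the following property. For each $x\in\mathcal R$ there are $\tilde x\in\operatorname{span}P$ with $\|x-\tilde x\|\le Cr$ and a finitely supported signed measure $\sigma$ on $P\times\operatorname{span}P$ such that
$$\int(1+\|v\|/r)^sd|\sigma|(a,v)\le C,\qquad\Big\|g(\tilde x)-\int g(a+v)\,d\sigma(a,v)\Big\|\le Cr^s[g]_s\tag{5.1}$$
for all $g\in\mathrm{Lip}^s$.

**Proof.** If $q=p$, take the $r$-net of Theorem 4.1, a nearest point $\tilde x\in P$, and $\sigma=\delta_{(\tilde x,0)}$.

Otherwise $q=\min\{s,2\}>1$, and each $Df_i$ is $(q-1)$-Hölder. Let $\|z\|\le CH$. The difference $d(t)$ of the solutions defining $\Phi_u(y+z)$ and $\Phi_u(y)$ satisfies
$$d(t)=z+O(H\|z\|),\qquad\dot d=H\sum_iu_iDf_i(y)d+O(H^q\|z\|).$$
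Therefore
$$\Phi_u(y+z)-\Phi_u(y)=z+H\sum_iS_i(u)Df_i(y)z+O(H^q\|z\|).\tag{5.2}$$

Fix a class and a control $\bar u$ in it, with nodes $y_j$. For another control $u$ in the class, put $z_j=x_j-y_j$. By (3.1), $\|z_j\|\le(1+CH)\|z_{j-1}\|+CH^{s+1}$, so $\|z_j\|\le CH^s$. Now (3.1) and (5.2) give
$$z_j=B_jz_{j-1}+H^{s+1}\big(I(G^{y_{j-1}},u^j)-I(G^{y_{j-1}},\bar u^j)\big)+O(H^{s+q}).$$
Here $B_j=\mathrm{id}+H\sum_iS_i(\bar u^j)Df_i(y_{j-1})$ is independent of $u$, and $\|B_j\|\le1+CH$. Solving the recursion, we obtain
$$x_N=y^*+H^{s+1}\sum_jI(G^j,u^j)+O(H^{s+q-1}),\qquad G^j=B_N\cdots B_{j+1}G^{y_{j-1}},$$
where $y^*$ is independent of $u$ and $\|G_i^j\|_s\le C$.

Choose $N$ of order $r^{-1/(s+q-1)}$. Since $q-1>1-1/q$, we have $N\log N=o(r^{-1/\alpha(q)})$. We can thus choose $n=N2^J$ of order $r^{-1/\alpha(q)}$. Apply Lemma 3.2, take last coordinates, translate by $y^*$, and let $P$ be the union of the resulting sets over all classes. Then $\log|P|\le Cn$.

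Each $x\in\mathcal R$ is now within $Cr$ of a point $\tilde x$ such that $\tilde x+\sum\xi_i$ takes values in $P$. The $\xi_i$ are at most $Cn$ independent, finitely valued, mean-zero vectors of norm at most $Cn^{-s-1}$. Both $\tilde x$ and the values of the $\xi_i$ lie in $\operatorname{span}P$, as conditional expectation shows. Since $n^{1/q-s-1}\le Cr$, Lemma 5.1 gives (5.1), with $\sigma$ the product of the law of $\tilde x+\sum\xi_i$ and $\pi$. $\square$

**Theorem 5.3 (approximate dimension of attainable sets).** If (H) holds and $X$ has type $p$, then
$$\mathcal D(\mathcal R,\varepsilon)\le\exp\big(C\varepsilon^{-1/\gamma(p)}\big)\qquad(0<\varepsilon<1/2).$$

**Proof.** Write $\gamma=\gamma(p)$. Let $L\ge1$ bound the fields and their Lipschitz constants, and put $\theta=(2k+2)^{-\gamma}$ and $\lambda=2L/\theta$. Call a finite-dimensional subspace $V$ *$\delta$-accurate* if $\operatorname{dist}(x(t),V)\le\delta e^{\lambda t}$ for all $t$ and all solutions of (2.2). The span of $x_0$ is $L$-accurate.

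Let $V$ be $\delta$-accurate, where $\delta\le L$. Take $P$ from Lemma 5.2 with $r=c\delta^{1/s}$, and put $W=V+\operatorname{span}P$. Let $V'$ be spanned by $x_0$ and all vectors
$$D^jf_i(a)[w_1,\dots,w_j],\qquad a\in P,\quad i\le m,\quad0\le j\le k,\quad w_1,\dots,w_j\in W.$$
Counting these vectors over a basis of $W$ gives
$$\log(2+\dim V')\le k\log(2+\dim V)+C\delta^{-1/\gamma}.\tag{5.3}$$

For $x=x(t)$ take $\tilde x$ and $\sigma$ from Lemma 5.2. Let $w$ be a point of $W$ nearest to $x-\tilde x$. Then $\|w\|\le Cr$ and $\|x-\tilde x-w\|\le\delta e^{\lambda t}$. Apply (5.1) to $g=f_i(\cdot+w)$, and then apply (2.3). We get
$$\Big\|f_i(x)-\int T_af_i(v+w)\,d\sigma(a,v)\Big\|\le L\delta e^{\lambda t}+Cr^s.$$
The integral belongs to $V'$. Integrating (2.2) and taking $c$ small, we conclude that
$$\operatorname{dist}(x(t),V')\le\frac L\lambda\,\delta e^{\lambda t}+Cr^s\le\theta\delta e^{\lambda t}.$$

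Iteration produces $L\theta^j$-accurate subspaces $V_j$. Since $\theta^{-1/\gamma}=2k+2$, induction in (5.3) gives $\log(2+\dim V_j)\le C\theta^{-j/\gamma}$. It remains to take the least $j$ with $e^\lambda L\theta^j\le\varepsilon$. $\square$

## 6 A Two-Valued Inclusion with the Largest Exponents

In this section $X$ is infinite-dimensional, $p=p_X$, and $q$ is given by (1.1). Constants depend only on $X$ and $s$. The inclusion works in two phases. First it stores a code word in its state. Then it reads the word and moves in a direction reserved for that word. Reading requires care, since $X$ need not admit smooth bump functions.

**Lemma 6.1 (lifting unit vectors).** Let $r=2$, or let $r=p>1$. For every $n$ and every closed subspace $Y\subset X$ of finite codimension, there is an operator $T\colon X\to\ell_r^n$ with $\|T\|\le2$ under which each coordinate unit vector has a preimage in $Y$ of norm at most 4.

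**Proof.** Choose finitely many unit vectors of $X$ that norm $Y^\perp$ up to a factor 2, and let $Z\subset X^*$ be their annihilator. For $z\in Z$ and $e\in Y^\perp$ we have $\|e\|\le2\|z+e\|$. Hence $\|z\|\le3\operatorname{dist}(z,Y^\perp)=3\|z|_Y\|$.

Let $r'$ be conjugate to $r$. By (F1) and (F2), there are $z_1,\dots,z_n\in Z$ with $\|a\|_{r'}\le\|\sum a_jz_j\|\le2\|a\|_{r'}$. Put $T=(z_1,\dots,z_n)$. Then $\|T\|\le2$, and the adjoint of $T|_Y$ is bounded below by $1/3$. This gives the preimages. $\square$

For $n\ge8$ choose $\Gamma\subset\{-1,1\}^n$ with $|\Gamma|=\lceil e^{n/8}\rceil$ such that distinct words differ in at least $n/4$ places. A greedy choice works, because a Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ words by Hoeffding's inequality.

**Lemma 6.2 (smooth reading of code words).** Let $Y_0\subset X$ be closed and of finite codimension. There are vectors $e_1,\dots,e_n\in Y_0$ of norm at most 4, a closed subspace $Y\subset Y_0$ of finite codimension, and functions $\beta_\omega\colon X\to[0,1]$, $\omega\in\Gamma$, such that, with $e_\omega=\sum_j\omega_je_j$:

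(i) $\operatorname{dist}(e_\omega-e_{\omega'},Y)\ge cn^{1/p}$ for $\omega\ne\omega'$;

(ii) $\beta_\omega(e_\omega)=1$, the sets $\{\beta_\omega\ne0\}$ are disjoint, and each $\beta_\omega$ is invariant under translations by $Y$;

(iii) $\beta_\omega\in\mathrm{Lip}^s$ and $[\beta_\omega]_s\le Cn^{-s/q}$.

**Proof.** Fix a smooth $\phi\colon\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1/4,\infty)$.

Suppose first that $p>1$. Take $T\colon X\to\ell_p^n$ and preimages $e_j\in Y_0$ from Lemma 6.1, and put $Y=Y_0\cap\ker T$. Then (i) holds. Since $q\ge p$, the operator $T$ has norm at most 2 into $\ell_q^n$. Define
$$\beta_\omega(x)=\phi\big(\|Tx-\omega\|_q^q/n\big).\tag{6.1}$$
Property (ii) follows from $\|\omega-\omega'\|_q\ge2(n/4)^{1/q}$.

The function $v\mapsto\phi(\|v\|_q^q)$ has $\mathrm{Lip}^s$-norm bounded independently of $n$. Indeed, either $q=2$, and it is a smooth function of a quadratic form, or $s\le q$, and the derivative of $\|v\|_q^q$ is $(q-1)$-Hölder. Scaling gives (iii).

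Now let $p=1$. By (F1) there are $e_j\in Y_0$ with $\|e_j\|\le2$ and $\|\sum a_je_j\|\ge\|a\|_1$. For each $\sigma\in\{-1,1\}^n$, the Hahn–Banach theorem gives $\ell_\sigma\in X^*$ with $\|\ell_\sigma\|\le1$ and $\ell_\sigma(e_j)=\sigma_j$. Put $Y=Y_0\cap\bigcap_\sigma\ker\ell_\sigma$. Then $\ell_\omega(e_\omega-e_{\omega'})\ge n/2$, which proves (i).

If $s\ge2$, put $(Tx)_j=2^{-n}\sum_\sigma\sigma_j\ell_\sigma(x)$. By Bessel's inequality $T$ has norm at most 1 into $\ell_2^n$, and $Te_\omega=\omega$. So (6.1) works again.

If $s<2$, then $q=s$, and we put
$$a_\omega(x)=\ell_\omega(x)-\log\sum_{\omega'\in\Gamma\setminus\{\omega\}}e^{\ell_{\omega'}(x)},\qquad\beta_\omega=1-\phi(a_\omega/n).$$
We have $a_\omega(e_\omega)\ge n/2-\log|\Gamma|\ge n/4$. If $a_\omega(x)>0$, then $\ell_\omega(x)>\ell_{\omega'}(x)$ for all other $\omega'\in\Gamma$. This proves (ii). The first two derivatives of the logarithmic term are a mean and a covariance of functionals of norm at most 1. Hence $\|D\beta_\omega\|+\|D^2\beta_\omega\|\le C/n$, which proves (iii). $\square$

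**Theorem 6.3 (lower bounds in every infinite-dimensional space).** For every infinite-dimensional Banach space $X$ and every $s\ge1$ there is an inclusion (2.1) with $m=2$, satisfying (H), such that for all small $\varepsilon>0$
$$\mathcal N(\mathcal A,\varepsilon)\ge\exp\big(c\varepsilon^{-1/\alpha(p_X)}\big),\qquad\mathcal D(\mathcal A,\varepsilon)\ge\exp\big(c\varepsilon^{-1/\gamma(p_X)}\big).$$

**Proof.** Fix a topological decomposition $X=\mathbb Ra_1\oplus\mathbb Ra_2\oplus Y_0$, and write $x=\tau a_1+wa_2+y$. Choose smooth scalar functions as follows:

- $\psi(\tau,w)$ is supported in $(0,2)\times(1,3)$ and is odd about $w=2$, with $\int_0^2\psi(t,2+\min\{t,2-t\})\,dt=1$.
- $\chi_1$ is supported in $(1/2,1)$ and has integral 1.
- $\chi_2$ is supported in $(0.9,3.5)$ and equals 1 on $[1,3]$.

For each $h=4^{-l}$, $l\ge3$, put $n=1/(8h)$ and $r=h^{s+1}n^{1/q}\le h$. Take $e_j$, $Y$, and $\beta_\omega$ from Lemma 6.2. By Lemma 6.1 there are vectors $b_\omega\in Y$, $\omega\in\Gamma$, of norm at most 4, and an operator $T'\colon X\to\ell_2^{|\Gamma|}$ of norm at most 2 mapping them to the coordinate unit vectors. Define
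$$g_h(x)=h^s\sum_{j=1}^n\psi\Big(\frac{\tau-1/4}h-2(j-1),\frac wh\Big)e_j+r^s\chi_1(\tau)\chi_2\Big(\frac wh\Big)\sum_{\omega\in\Gamma}\beta_\omega\Big(\frac y{h^{s+1}}\Big)b_\omega .$$
Put $g=\sum_hg_h$ and consider
$$\dot x\in\{a_1+a_2+g(x),\ a_1-a_2+g(x)\},\qquad x(0)=0.\tag{6.2}$$

We first check (H). By Lemma 6.2(iii) and (2.4), the function $y\mapsto\beta_\omega(ry/h^{s+1})$ has bounded $\mathrm{Lip}^s$-norm. Since $r\le h$, the product rule shows that every individual summand in $g_h$ has seminorm $[\,\cdot\,]_s\le C$, and that its derivative of order $j\le k$ is bounded by $Ch^{s-j}$.

The open sets on which the summands are nonzero are pairwise disjoint. For different $h$ this holds because the strips $0.9h<w<3.5h$ are disjoint. By continuity, at each point at most one summand has a nonzero derivative of a given order $j\le k$. Thus the series converges uniformly with its derivatives up to order $k$, and at most two summands contribute to $D^kg(x)-D^kg(x')$. Hence $g\in\mathrm{Lip}^s$.

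Since $g$ takes values in $Y_0$, solutions of (6.2) have $\tau(t)=t$, and $w$ may be any polygonal path from $0$ with slopes $\pm1$. Fix $h$ and $\omega\in\Gamma$. Let $w$ rise to $2h$ on $[0,2h]$. On each following interval of length $2h$, let it go to $3h$ or to $h$ and return to $2h$. On the $j$th such interval in $[1/4,1/2]$, go up if $\omega_j=1$ and down if $\omega_j=-1$.

The map $g$ vanishes for $\tau\le1/4$, and afterwards only $g_h$ acts along this path. The choice of $\psi$ gives $y(1/2)=h^{s+1}e_\omega$. For $t\ge1/2$, Lemma 6.2(ii) and $b_\omega\in Y$ give
$$y(t)=h^{s+1}e_\omega+r^sb_\omega\int_{1/2}^t\chi_1 .$$
Consequently $\mathcal A$ contains the points
$$x_\omega=a_1+2ha_2+h^{s+1}e_\omega+r^sb_\omega,\qquad\omega\in\Gamma .$$
There are at least $e^{n/8}$ of them. By Lemma 6.2(i), their mutual distances are at least $ch^{s+1}n^{1/p}\ge cn^{-\alpha(p)}$.

Suppose next that a finite-dimensional subspace $V$ is within $r^s/4$ of every $x_\omega$. Put $V'=V+\operatorname{span}\{a_1,a_2,e_1,\dots,e_n\}$. Then $T'V'$ is within $1/2$ of every coordinate unit vector of $\ell_2^{|\Gamma|}$. The orthogonal projection onto $T'V'$ therefore has trace at least $\frac34|\Gamma|$, and so
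$$\mathcal D(\mathcal A,r^s/4)\ge\tfrac34e^{n/8}-n-2,\qquad r^s\ge cn^{-\gamma(p)}.$$
The admissible values of $n$ form a geometric progression. Both assertions follow for all small $\varepsilon$. $\square$

**Remark 6.4 (sharpness).** Letting $p$ increase to $p_X$ in Theorems 4.1 and 5.3 shows that the exponents in Theorem 6.3 are exact in every infinite-dimensional space. If $X$ has type $p_X$, the logarithms of the upper and lower bounds agree up to constant factors. This includes $L^r$ for $1\le r<\infty$ and every space with $p_X=1$. For $\mathcal D$ they also agree up to constant factors whenever $s\ge p_X$, by Theorem 5.3 with $p=1$. In particular they do so in every infinite-dimensional space when $s\ge2$.

The exponential growth of $\mathcal D$ is caused by dependence on the state. For finitely many $\mathrm{Lip}^s$ velocities depending only on time, piecewise Taylor approximation gives $\mathcal D\le C\varepsilon^{-1/s}$.

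## 7 Barriers for the Value Convergence of Discrete Approximations

For $\xi\in\mathcal A$, consider the problem of minimizing $\|x(1)-\xi\|$ over solutions of (2.1). Its cost is convex and Lipschitz, and it satisfies hypotheses (H1)–(H4) of [9]. Its original and relaxed values are both zero, so it is relaxation stable.

Suppose that the dynamics is discretized independently of the cost, producing a set $E$ of possible endpoints. The discrete value is then $\operatorname{dist}(\xi,E)$. The worst error in the value over these problems is
$$e(E)=\sup_{\xi\in\mathcal A}\operatorname{dist}(\xi,E).$$
Likewise, any smaller perturbation of the constraint $x(1)=\xi$ leaves the discrete problem infeasible for some $\xi\in\mathcal A$.

**Theorem 7.1 (order barriers).** Let $X$ be infinite-dimensional, let $\alpha=\alpha(p_X)$ and $\gamma=\gamma(p_X)$, and fix an integer $K\ge2$. For inclusion (6.2) the following hold for large $N,M$ and small $\varepsilon$, with $c$ also depending on $K$.

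(i) If $|E|\le K^N$, then $e(E)\ge cN^{-\alpha}$.

(ii) If $E$ is the image of $[0,1]^{KN}$ under a map that is $N^K$-Lipschitz for the maximum norm, then $e(E)\ge c(N\log N)^{-\alpha}$.

(iii) If $E$ lies in a subspace of dimension $M$, then $e(E)\ge c(\log M)^{-\gamma}$.

(iv) A deterministic method that computes $\inf_{\mathcal A}\varphi$ within $\varepsilon$ for every 1-Lipschitz $\varphi$, using adaptively chosen values of $\varphi$, needs at least $\exp(c\varepsilon^{-1/\alpha})$ values in the worst case.

Conversely, assume (H) in a space of type $p$. Then there are at most $2^N$ solutions of (2.1) whose endpoint set satisfies $e(E)\le CN^{-\alpha(p)}$. There is also a subspace $E$ of dimension at most $M$ with $e(E)\le C(\log M)^{-\gamma(p)}$.

**Proof.** Assertions (i) and (iii) follow directly from Theorem 6.3. In (ii), a grid in the parameter cube gives an $N^{-\alpha-1}$-net for $E$ with at most $\exp(CN\log N)$ points. Thus $e(E)+N^{-\alpha-1}\ge c(N\log N)^{-\alpha}$, which gives the claim for large $N$.

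For (iv), take $\exp(c\varepsilon^{-1/\alpha})$ points $x_\omega\in\mathcal A$ with mutual distances at least $8\varepsilon$. The costs
$$\varphi_\omega(x)=-\max\{0,\,3\varepsilon-\|x-x_\omega\|\}$$
have disjoint supports. A method using fewer evaluations on $\varphi=0$ misses one of these supports. It then cannot distinguish the optimal values $0$ and $-3\varepsilon$.

The converse statements follow from Theorems 4.1 and 5.3. For the first, move the centers of the covering into $\mathcal A$, which at most doubles the radius. $\square$

Assertion (ii) applies to stable one-step schemes that depend in a Lipschitz way on a fixed number of bounded control parameters per step. Assertion (iii) applies to every Galerkin or reduced-basis discretization, even one adapted to the inclusion.

**Corollary 7.2 (criterion for optimality of Euler's order).** Let $s=1$ and let $X$ be infinite-dimensional. Under (H), the set $E_N$ of at most $m^N$ Euler endpoints satisfies $e(E_N)\le C/N$. Among sets of at most $K^N$ points, this worst-case order is optimal if and only if $p_X=1$. If $p_X>1$, every order below $2-1/p_X$ is attainable for all such inclusions, and no higher order is. In Hilbert space the order $3/2$ is attained.

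**Proof.** Only the Euler estimate remains, and it follows by sum-up rounding [13]. Let $u$ be a control with trajectory $x$. On each grid interval in turn, let $\bar u$ be the vertex of the simplex whose index has the largest accumulated deficit, counting the integral of $u$ over the current interval.

At the nodes, the deficits $\int_0^t(u_i-\bar u_i)$ sum to zero and are at least $-1/N$. Hence they are $O(1/N)$ at all times. Since $t\mapsto f_i(x(t))$ is Lipschitz, Stieltjes integration by parts gives
$$\Big\|\int_0^t(u_i-\bar u_i)f_i(x)\Big\|\le C/N.$$
The discrete Gronwall inequality now bounds the distance between $x$ and the Euler polygon of $\bar u$ by $C/N$. $\square$

The separable reflexive space $(\bigoplus_n\ell_1^n)_{\ell_2}$ has $p_X=1$. Thus even the strongest assumptions on the state space made in [9] do not allow an improvement of Euler's order in this sense.

**Remark 7.3 (scope of the estimates).** The lower bounds use one fixed inclusion, but the worst target $\xi$ may depend on the discretization and on its size. The upper bounds assert the existence of small sets and subspaces adapted to the fields. They do not bound the work needed to find them. Time and running costs of the same smoothness can be included as additional real coordinates, which does not change the type of the state space.
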